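# Sharp Doubly Exponential Query Complexity for Path-Dependent McKean–Vlasov Control with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-dependent McKean–Vlasov (MKV) control is an optimisation problem over laws on path space. This paper determines its worst-case query complexity on the class studied by Bokanowski, Chassagneux, Li and Reisinger. In that class only the drift is controlled, and the data are Hölder in time and Lipschitz (locally, for the costs) in the $L^2$ path norm and the associated Wasserstein distance. We assume an initial moment of order greater than two, and the lower bounds use the action set $[-1,1]$. First, the attainable path laws are shown to have $\varepsilon$-covering number $\exp\exp\Theta(\varepsilon^{-4/3})$. Second, the same expression gives the number of evaluations of the data needed to find the value, or a control, to accuracy $\varepsilon$, even with randomisation. Third, the minimax error for estimating an attainable law from $M$ independent paths has order $(\log M)^{-3/4}$, against $(\log M)^{-1/2}$ for the empirical measure. Finally, for unit additive noise and bounded drift, the exponents $4/3$ and $3/4$ become $2/3$ and $3/2$.

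## 1 Introduction

In mean-field control (MFC), a planner steers a large population whose dynamics and costs depend on its own distribution. When past states matter, the relevant distribution is the law of the whole trajectory. Well-posedness and dynamic programming for this path-dependent problem were established in [CGK+23].

Bokanowski, Chassagneux, Li and Reisinger [BCLR26] study its numerical approximation. They replace the problem by an Euler scheme with step $h$ and $M$ particles, and bound the error by $O(h^{1/4})+O(M^{-\gamma})$, where $\gamma\to0$ as $h\to0$. The remaining optimisation is carried out by a neural-network policy gradient method, for which no error bound is given.

In this paper, we ask what guarantee any method can have under their assumptions. The answer depends on how many different path laws a drift control can produce. Two features of their framework determine this number: the diffusion coefficient is uncontrolled and Lipschitz, and paths are compared in $L^2$.

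**Our work.** We consider the class of [BCLR26] (Assumption 2.1), with an initial moment of order $q>2$, and set $\kappa=4/3$. For its subclass with unit additive noise and bounded drift, we set $\kappa=2/3$. The upper bounds hold for every action set. The lower bounds hold for the action set $[-1,1]$, in every dimension. Our contributions are the following.

- The attainable path laws have Wasserstein covering number $\exp\exp\Theta(\varepsilon^{-\kappa})$ (Theorem 3.1).
- Solving the control problem to accuracy $\varepsilon$ takes $\exp\exp\Theta(\varepsilon^{-\kappa})$ evaluations of the data in the worst case (Theorem 4.1). The lower bound covers adaptive, randomised and gradient-based methods. Thus the best error guarantee after $n$ evaluations, on the full class, has order $(\log\log n)^{-3/4}$.
- For terminal costs and the worst dynamics, a policy family that always contains an $\varepsilon$-optimal policy needs $\exp\Theta(\varepsilon^{-\kappa})$ bits of parameters (Corollary 4.1).
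- From $M$ independent paths, an attainable law can be estimated with error $O((\log M)^{-1/\kappa})$. This order is optimal, even for estimating one known Lipschitz cost (Theorem 5.1).

Both exponents come from one estimate. Laws with density at most $e^H$ with respect to a Brownian-type Gaussian measure can be covered by $\exp\exp\big(C(H/\varepsilon)^{2/3}\big)$ balls of radius $\varepsilon$, for $1\le H\le\varepsilon^{-2}$. With additive noise, Girsanov's theorem gives $H=O(1)$. In general, the state is Gaussian at resolution $\varepsilon$ up to a discrete label carrying $H=O(1/\varepsilon)$ bits. If the noise is degenerate, a control can write that many bits into the path.

These are worst-case results. The hard costs depend on $\varepsilon$ and are not convex in the law. The upper bounds count evaluations or samples, and do not count arithmetic operations.

**Related work on path-dependent approximation.** Laurière and Talbi [LT26] obtain the rate $(\log\log M/\log M)^{1/4}$ for particle systems with full information, and show that their particle exponent is sharp for a fixed number of time steps. He and Yuan [HY26] prove the sharp rate $(\log M)^{-1/2}$ for quantization and empirical measures of Itô processes, extending the Gaussian results of [LP02, BLG14]. Related bounds for integrating Lipschitz path functionals appear in [CDMR09]. These works do not bound the cost of optimising over laws. Quantization uses $\exp(C\varepsilon^{-2})$ paths, and the usual way of covering a Wasserstein space (see [Klo12]) then leads to the exponent $2$. Theorem 3.1 lowers this exponent to $4/3$ and shows that it cannot be lowered further.

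**Related work on complexity.** Deriving query lower bounds from disjoint bumps is classical in optimisation [NY83] and in dynamic programming [CT89]. An exponential lower bound for finite-state MFC is given in [HHK24]. Exponential bit complexity for Lipschitz operators is proved in [Lan24]. The closest precedent for our Gaussian estimate is [AGM24], where Hermite eigenvalues characterise the $L^2$ approximation of Lipschitz operators. Our lower bound uses random partitions generated by exponential clocks, an idea from randomised rounding and graph decomposition [KT02, KORW08, MPX13]. We are not aware of earlier matching bounds for controlled path laws.

**Organization.** Section 2 describes the problem and two model systems. Section 3 computes the entropy of the attainable laws. Section 4 treats query complexity, and Section 5 treats estimation from particles. Three lemmas are proved in Section 6.

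**Notation.** We write $[K]=\{1,\dots,K\}$, and $|\cdot|$ for Euclidean and operator norms. The space $\mathscr C=C([0,1];\mathbb R^d)$ has supremum norm $\|\cdot\|_\infty$. It is contained in $\mathscr L^2=L^2([0,1];\mathbb R^d)$, with norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$. On paths, the Wasserstein distances $\mathcal W_1\le\mathcal W_2$ always refer to $\|\cdot\|_2$. We set $\mathsf m(\mu)=(\int\|x\|_\infty^2\,\mu(dx))^{1/2}$ and let $\mathcal P_{\infty,2}$ be the set of laws on $\mathscr C$ with $\mathsf m(\mu)<\infty$. Floors of vectors are taken coordinatewise. The constants $c,C>0$ may change from line to line. They depend only on $d,d^W,L,q$ and $\mathbb E|\xi|^q$, introduced below, as do the thresholds meant by "small" and "large".

## 2 Path-dependent McKean–Vlasov Control

### 2.1 Problem setup

We normalise the horizon to $1$. Let $W$ be a $d^W$-dimensional Brownian motion, let $\mathcal G$ be an independent $\sigma$-field, and let $\mathcal F_t$ be the completion of $\mathcal G\vee\mathcal F^W_t$. Fix a $\mathcal G$-measurable initial state $\xi$ with $\mathbb E|\xi|^q<\infty$ for some $q>2$. A control $\alpha$ is a progressively measurable process with values in a Polish space $A$. The state solves

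$$
X_t=\xi+\int_0^t b(s,X,\mu_s,\alpha_s)\,ds+\int_0^t\sigma(s,X,\mu_s)\,dW_s,\qquad \mu_s=\mathcal L(X_{\cdot\wedge s}).\tag{2.1}
$$

The objective and the value are

$$
J(\alpha)=\mathbb E\Big[\int_0^1 f(t,X,\mu_t,\alpha_t)\,dt+g(X,\mu_1)\Big],\qquad V=\inf_\alpha J(\alpha).
$$

We fix a constant $L\ge4$ throughout.

**Assumption 2.1.** The data $(b,\sigma,f,g)$ are measurable. For $(t,x,\mu)$ and $(t',x',\mu')$ in $[0,1]\times\mathscr C\times\mathcal P_{\infty,2}$, put

$$
\Delta=|t-t'|^{1/4}+\|x_{\cdot\wedge t}-x'_{\cdot\wedge t'}\|_2+\mathcal W_2(\mu,\mu'),\qquad
\Xi=1+\|x\|_\infty+\|x'\|_\infty+\mathsf m(\mu)+\mathsf m(\mu').
$$

For every $a\in A$:

(i) $|b(t,x,\mu,a)-b(t',x',\mu',a)|+|\sigma(t,x,\mu)-\sigma(t',x',\mu')|\le L\Delta$;

(ii) $|f(t,x,\mu,a)-f(t',x',\mu',a)|\le L\,\Xi\,\Delta$, and $g$ satisfies the same bound with $t=t'=1$;

(iii) at $(x,\mu)=(0,\delta_0)$, each of $b,\sigma,f,g$ is bounded by $L$.

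These are Assumptions 2.2 and 2.3 of [BCLR26], with the time regularity written out for two distinct times. Equation (2.1) has a unique solution, and

$$
\mathbb E\|X\|_\infty^q\le C,\qquad \mathbb E|X_t-X_s|^2\le C|t-s|,\tag{2.2}
$$

uniformly in the data and the control; see [CGK+23, Proposition 2.8] and [BCLR26, Proposition 2.1]. We use no other result from these papers.

### 2.2 Two classes and their model systems

Every theorem below applies to each of the following classes, with its own exponent $\kappa$. Each class comes with a model system, in which $A=[-1,1]$ and $\mathbf e_1$ is the first coordinate vector.

**The general class** ($\kappa=4/3$) consists of all data satisfying Assumption 2.1. Its model system is

$$
dX_t=\big(\alpha_t\,dt+\chi(t)\,dW^1_t\big)\mathbf e_1,\qquad \chi(t)=\min\{1,(2-4t)^+\}.\tag{2.3}
$$

**The additive class** ($\kappa=2/3$) consists of those data for which, in addition, $d^W=d$, $\sigma\equiv I_d$ and $|b|\le L$. Its model system is

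$$
dX_t=\alpha_t\mathbf e_1\,dt+dW_t.\tag{2.4}
$$

For a given class, let $\mathcal R$ be the set of all laws $\mathcal L(X_{\cdot\wedge\tau})$, as the data in the class, the control and $\tau\in[0,1]$ vary. By a *law cost* we mean $f=0$ and $g=g(\mu)$, where $|g|\le1$ and $g$ is $1$-Lipschitz for $\mathcal W_1$.

**Remark 2.1.** A model system with a law cost belongs to its class. It also satisfies the Filippov condition of [BCLR26, Assumption 3.1], since $A$ is convex, the drift is affine in $a$, and $f=0$. Our upper bounds do not use that condition, so the results hold with or without it.

## 3 Metric Entropy of the Attainable Laws

**Theorem 3.1.** For either class and all small $\varepsilon>0$, the following hold.

(i) The set $\mathcal R$ contains an $\varepsilon$-net for $\mathcal W_2$ with at most $\exp\exp(C\varepsilon^{-\kappa})$ elements.

(ii) The model system has a finite family of controls $(\alpha^\psi)_{\psi\in\Psi}$, with $|\Psi|\ge\exp\exp(c\varepsilon^{-\kappa})$, whose path laws satisfy $\mathcal W_1(\nu_\psi,\nu_{\psi'})\ge\varepsilon$ for $\psi\ne\psi'$. Moreover, there is a probability measure $\bar\nu$ with $\nu_\psi\le e^{C/\varepsilon}\bar\nu$ for all $\psi$.

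### 3.1 Upper bound

The proof rests on the following estimate, which is uniform in the dimension $D$. Let $\gamma_*=\bigotimes_{k=1}^D\mathcal N(0,k^{-2})$. Let $\mathcal B_H$ be the set of probability measures $\rho\gamma_*$ on $\mathbb R^D$ with $\int\rho^2\,d\gamma_*\le e^H$.

**Lemma 3.1.** For $1\le H\le m$, the set $\mathcal B_H$ contains a $12Hm^{-3/2}$-net for $\mathcal W_2$ with at most $\exp(e^{Cm})$ elements, where $C$ is absolute.

To transfer this to paths, fix a large integer $m$. Let $\mathscr S\subset\mathscr L^2$ be the space of step functions on the uniform grid with $m^3$ intervals. Let $\Pi$ be the orthogonal projection onto $\mathscr S$, and take $D=\dim\mathscr S=dm^3$.

A *$(\lambda,H)$-piece* is the image of a measure in $\mathcal B_H$ under a map $z\mapsto y+Uz$, where $y\in\mathscr S$, $U:\mathbb R^D\to\mathscr S$ is linear, and

$$
\|y\|_2\le e^m,\qquad |U|\le\lambda\le e^m,\qquad 1\le H\le m .
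$$

In particular, $\delta_0$ is a $(0,1)$-piece.

**Lemma 3.2.** (i) Let $B$ be a Brownian motion under $\mathbb Q$, and let $\mathbb P'\ll\mathbb Q$ satisfy $\mathbb E_{\mathbb Q}[(d\mathbb P'/d\mathbb Q)^2]\le e^H$, with $1\le H\le m$. Let $y\in\mathscr L^2$ satisfy $\|y\|_2\le e^m$. Let $s$ be a deterministic Borel matrix function with $\lambda:=d\sup_t|s(t)|\le e^m$. Then the law of $\Pi(y+\int_0^\cdot s\,dB)$ under $\mathbb P'$ is a $(\lambda,H)$-piece.

(ii) There is a set $\mathscr N_m$ of at most $\exp(e^{Cm})$ laws with the following property. If $\mu=\sum_ip_i\mu_i$ is a mixture of at most $e^m+1$ pieces with parameters $(\lambda_i,H_i)$, then

$$
\min_{\nu\in\mathscr N_m}\mathcal W_2(\mu,\nu)^2\le Cm^{-3}\Big(1+\sum_ip_i\lambda_i^2H_i^2\Big).
$$

Both lemmas are proved in Section 6.

**Proof of Theorem 3.1(i).** It suffices to show that every element of $\mathcal R$ lies within $Cm^{-1/\kappa}$ of $\mathscr N_m$. We then take $m$ of order $\varepsilon^{-\kappa}$ and move the centres into $\mathcal R$, which at most doubles the radius.

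Fix data, a control and $\tau$, and write $X$ for the process stopped at $\tau$. Freezing the law argument gives $dX_t=\beta_t\,dt+\varsigma(t,X)\,dW_t$, where $\varsigma(t,x)=\mathbf 1_{t<\tau}\,\sigma(t,x,\mu_t)$ and

$$
\mathbb E|\beta_t|^2\le C,\qquad |\varsigma(t,x)|\le C(1+\|x\|_\infty),\qquad |\varsigma(t,x)-\varsigma(t,x')|\le L\|x_{\cdot\wedge t}-x'_{\cdot\wedge t}\|_2 .
$$

By (2.2),

$$
\mathbb E\|X-\Pi X\|_2^2\le Cm^{-3}.\tag{3.1}
$$

Steps 1–3 treat the general class, and Step 4 treats the additive class.

**Step 1. A discrete label.** Let $N=\lceil m^{3/4}\rceil$ and $t_k=k/N$. For $0\le k<N$, put $u_k=\lfloor\sqrt N X_{t_k}\rfloor$. Let $\hat X^k$ be the path that interpolates $u_0/\sqrt N,\dots,u_k/\sqrt N$ linearly at $t_0,\dots,t_k$ and is constant afterwards. Define

$$
\Sigma_t=\varsigma(t,\hat X^k)\quad\text{for }t\in[t_k,t_{k+1}),\qquad R_t=X_t-\int_0^t\Sigma_s\,dW_s .
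$$

For such $t$, (2.2) gives $\mathbb E\|X_{\cdot\wedge t}-\hat X^k\|_2^2\le C/N$, and hence $\mathbb E|\varsigma(t,X)-\Sigma_t|^2\le C/N$. By Itô's isometry,

$$
\mathbb E|R_t-R_{t_k}|^2\le CN^{-2},\qquad t\in[t_k,t_{k+1}].\tag{3.2}
$$

Put $v_k=\lfloor NR_{t_k}\rfloor$. The label is $\Lambda=(z_0,\dots,z_{N-1})\in(\mathbb Z^{2d})^N$, where

$$
z_0=(u_0,v_0),\qquad z_k=(u_k-u_{k-1},\,v_k-v_{k-1})\quad(k\ge1).
$$

Each value $\ell$ of $\Lambda$ determines all $u_k$ and $v_k$. It therefore determines two deterministic functions, given on $[t_k,t_{k+1})$ by $y_\ell(t)=v_k/N$ and $s_\ell(t)=\varsigma(t,\hat X^k)$.

Set $Y'=y_\Lambda+\int_0^\cdot\Sigma\,dW$. Since $X-Y'=R-y_\Lambda$, (3.2) yields

$$
\mathbb E\|X-Y'\|_2^2\le CN^{-2}.\tag{3.3}
$$

On $[t_k,t_{k+1})$, the integrand $\Sigma$ is a function of time and of the countably valued, $\mathcal F_{t_k}$-measurable variable $(u_0,\dots,u_k)$. Hence

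$$
Y'=y_\ell+\int_0^\cdot s_\ell\,dW\quad\text{a.s. on }\{\Lambda=\ell\}.\tag{3.4}
$$

**Step 2. The size of the label.** Let $w(z)=w_0+(2d+1)\log(1+|z|)$, with $w_0\ge1$ so large that $\sum_{z\in\mathbb Z^{2d}}e^{-w(z)}\le e^{-1}$. For $\ell=(z_k)_k$, put $H(\ell)=\sum_kw(z_k)$. Then $\sum_\ell e^{-H(\ell)}\le e^{-N}$.

By (2.2) and (3.2), $\mathbb E|z_k|\le C$ for $k\ge1$, and $\mathbb E|z_0|\le CN$. We have $\log^p(1+x)\le C_p(1+x)$ and $\log(1+|z_0|)\le\log N+\log(1+|z_0|/N)$. Minkowski's inequality then gives

$$
\big(\mathbb E\,H(\Lambda)^p\big)^{1/p}\le C_pN\qquad\text{for every }p\ge1.\tag{3.5}
$$

Write $p_\ell=\mathbb P(\Lambda=\ell)$. Call $\ell$ *good* if $H(\ell)\le m$ and $p_\ell\ge e^{-H(\ell)}$. There are at most $e^m$ good labels, and

$$
\mathbb P(\Lambda\text{ is not good})\le C_p(N/m)^p+e^{-N}.
$$

This probability decays faster than every power of $m$. Let $Y=\Pi Y'$ if $\Lambda$ is good, and $Y=0$ otherwise. Using (3.1) and (3.3) on the good event, and Hölder's inequality with (2.2) on its complement, we obtain

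$$
\mathbb E\|X-Y\|_2^2\le Cm^{-3/2}.\tag{3.6}
$$

**Step 3. Conclusion for the general class.** A good label has $|z_k|\le e^{m/3}$ for all $k$. Therefore $\|y_\ell\|_2\le e^{m/3}$ and

$$
\lambda_\ell:=d\sup_t|s_\ell(t)|\le C\sqrt N e^{m/3}\le e^m .
$$

Apply Lemma 3.2(i) with $\mathbb Q=\mathbb P$ and $\mathbb P'=\mathbb P(\,\cdot\mid\Lambda=\ell)$. The second moment of the density is $1/p_\ell\le e^{H(\ell)}$. By (3.4), the conditional law of $Y$ given $\Lambda=\ell$ is a $(\lambda_\ell,H(\ell))$-piece.

We also have $\lambda_\Lambda\le C(1+\|X\|_\infty)$. Hölder's inequality, (2.2) and (3.5) give $\sum_\ell p_\ell\lambda_\ell^2H(\ell)^2\le CN^2$. By Lemma 3.2(ii), $\mathcal L(Y)$ lies within $CNm^{-3/2}\le Cm^{-3/4}$ of $\mathscr N_m$. Together with (3.6), this proves the claim for $\kappa=4/3$.

**Step 4. The additive class.** Here $X=\xi+B_{\cdot\wedge\tau}$, where $B=W+\int_0^\cdot\beta_t\,dt$ and $|\beta|\le L$. By Girsanov's theorem, $B$ is an $(\mathcal F_t)$-Brownian motion under a measure $\mathbb Q$ that agrees with $\mathbb P$ on $\mathcal F_0$, and

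$$
\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\mid\mathcal F_0\big]\le e^{L^2}.
$$

Consider the events $\Omega_\ell=\{|\xi|\le m^{3/(q-2)},\ \lfloor m^2\xi\rfloor=\ell\}\in\mathcal F_0$ of positive probability. Their number is at most polynomial in $m$. Put $Y=\Pi(m^{-2}\ell+B_{\cdot\wedge\tau})$ on $\Omega_\ell$, and $Y=0$ elsewhere. By (2.2) and (3.1), $\mathbb E\|X-Y\|_2^2\le Cm^{-3}$.

Lemma 3.2(i), applied to $\mathbb Q(\cdot\mid\Omega_\ell)$ and $\mathbb P(\cdot\mid\Omega_\ell)$, shows that the law of $Y$ given $\Omega_\ell$ is a $(d,L^2)$-piece. By Lemma 3.2(ii), $\mathcal L(X)$ lies within $Cm^{-3/2}$ of $\mathscr N_m$. ∎

### 3.2 Lower bound

Our controls read $m$ Gaussian coordinates from the early part of the path. They compute a label from these coordinates and write it into the later part. We need many labelling rules that still disagree after the coordinates are perturbed. Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$, and let $B(z,r)$ denote an open Euclidean ball.

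**Lemma 3.3.** There is an absolute constant $\theta\in(0,1)$ with the following property. Let $m\ge1$ and $K\ge2$ be integers, and put $r=\log K/(8\sqrt m)$. There is a family $\Psi$ of $\lfloor\exp(\theta^{-m}/128)\rfloor$ Borel maps $\mathbb R^m\to[K]$ such that

$$
\gamma_m\big\{z:\ \psi(z)\notin\psi'(B(z,r))\big\}\ge\tfrac18\qquad\text{for all distinct }\psi,\psi'\in\Psi.\tag{3.7}
$$

The proof is given in Section 6.3.

**Proof of Theorem 3.1(ii).**

**Step 1. Reading the noise.** For an interval $I=[t_0,t_0+l]$, put

$$
e_I(t)=\sqrt{2/l}\,\sin\big(2\pi(t-t_0)/l\big)\,\mathbf 1_I(t).
$$

This function has unit $L^2$ norm, mean zero, and Lipschitz constant $2\sqrt2\,\pi l^{-3/2}$. Integration by parts shows that $\langle W^1,e_I\rangle$ depends only on the increments of $W^1$ in $I$, and is centred Gaussian with variance $3l^2/(4\pi^2)$.

Split $[0,1/4]$ into $m$ equal intervals $I_k$. With $x^1$ the first coordinate of $x$, define

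$$
Z(x)=\frac{8\pi m}{\sqrt3}\big(\langle x^1,e_{I_k}\rangle\big)_{k\in[m]} .
$$

The map $Z:\mathscr L^2\to\mathbb R^m$ is $15m$-Lipschitz. The variable $Z(W)$ is $\mathcal F_{1/4}$-measurable and has law $\gamma_m$. In both model systems, $Z(X)=Z(W)$ whenever the control vanishes on $[0,1/4]$.

**Step 2. System (2.3).** Let $N=\lceil m^{3/4}\rceil\ge8$, and split $[1/2,1]$ into $N$ equal intervals $I'_k$. The Varshamov–Gilbert bound [Tsy09, Lemma 2.9] provides $K\ge2^{N/8}$ vectors $\omega^i\in\{-1,1\}^N$ at pairwise Hamming distance at least $N/8$. Put

$$
y_i=\frac1{8\pi N^{3/2}}\sum_{k=1}^N\omega^i_k\,e_{I'_k},\qquad i\in[K].
$$

These paths vanish on $[0,1/2]$. They satisfy $|\dot y_i|\le1$, and $\|y_i-y_j\|_2\ge1/(36N)$ for $i\ne j$.

Take $\Psi$ and $r$ from Lemma 3.3, and set $\alpha^\psi=\dot y_{\psi(Z(W))}$. This is an admissible control. The uncontrolled part of $X^1$ is constant on $[1/2,1]$. Hence the orthogonal projection of $X^1$ onto the span of the $e_{I'_k}$ equals $y_{\psi(Z(X))}$.

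Let $(X,X')$ be any coupling of $\nu_\psi$ and $\nu_{\psi'}$, where $\psi\ne\psi'$. With probability at least $1/8$, the point $Z(X)$ lies in the set in (3.7). On that event, either $|Z(X)-Z(X')|\ge r$, or $\psi(Z(X))\ne\psi'(Z(X'))$. In the first case $\|X-X'\|_2\ge r/(15m)$, and in the second $\|X-X'\|_2\ge1/(36N)$. Since $r\ge cN/\sqrt m$,

$$
\mathcal W_1(\nu_\psi,\nu_{\psi'})\ge c\min\{Nm^{-3/2},\,N^{-1}\}\ge cm^{-3/4}.
$$

**Step 3. System (2.4).** Apply Lemma 3.3 with $K=2$, and name the two labels $\pm1$. Let $e=e_{[1/2,1]}$ and $\alpha^\psi=\psi(Z(W))\,\dot e/(8\pi)$. Then $|\alpha^\psi|\le1$ and

$$
\langle X^1,e\rangle=\frac{\psi(Z(W))}{8\pi}+G,
$$

where $G$ is a centred Gaussian variable independent of $Z(W)$. For $\psi\neq\psi'$, define

$$
\varphi_0(z)=\min\Big\{1,\frac{\operatorname{dist}(z,\{\psi'=-1\})}r\Big\}-\min\Big\{1,\frac{\operatorname{dist}(z,\{\psi'=1\})}r\Big\},
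\qquad \varphi(x)=\varphi_0(Z(x))\tanh\langle x^1,e\rangle .
$$

The Lipschitz constant of $\varphi$ is at most $30m/r+1\le Cm^{3/2}$. Since $\varphi_0\psi'=|\varphi_0|$, the function $\varphi_0(\psi'-\psi)$ is nonnegative. It equals $2$ on the set in (3.7). With $c_0=\mathbb E\tanh(G+1/(8\pi))>0$, we get

$$
\int\varphi\,d(\nu_{\psi'}-\nu_\psi)=c_0\int\varphi_0(\psi'-\psi)\,d\gamma_m\ge c_0/4 .
$$

Hence $\mathcal W_1(\nu_\psi,\nu_{\psi'})\ge cm^{-3/2}$.

**Step 4. Conclusion.** In both cases the separation is at least $c_1m^{-1/\kappa}$ for some $c_1>0$. Take $m=\lfloor(c_1/\varepsilon)^\kappa\rfloor$, which gives the stated size of $\Psi$.

Each $\alpha^\psi$ selects one of the same $K$ deterministic controls. Let $\bar\nu$ be the average of the $K$ corresponding path laws. Then $\nu_\psi\le K\bar\nu$. Finally, $K\le2^N\le e^{C/\varepsilon}$ in Step 2, and $K=2$ in Step 3. ∎

## 4 Query Complexity

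We now count evaluations of the data. A *query* at $(t,x,\mu)$ returns $\sigma(t,x,\mu)$, $g(x,\mu)$, and the functions $b(t,x,\mu,\cdot)$ and $f(t,x,\mu,\cdot)$ on $A$. The dependence on $a$ is returned whole because Assumption 2.1 imposes no regularity in $a$.

An algorithm knows $\xi$ and the class. It may choose its queries adaptively, use an independent random seed, and perform arbitrary computations. It *solves the value problem* if, for all data in the class, it returns a number within $\varepsilon$ of $V$ with probability at least $2/3$. It *solves the control problem* if, in the same sense, it returns a control with $J(\alpha)\le V+\varepsilon$.

**Theorem 4.1.** For either class and all small $\varepsilon>0$, the following hold.

(i) A deterministic, non-adaptive algorithm solves both problems with at most $\exp\exp(C\varepsilon^{-\kappa})$ queries.

(ii) Let $A=[-1,1]$. If an algorithm solves either problem with at most $n$ queries, then $n\ge\exp\exp(c\varepsilon^{-\kappa})$. This remains true if the dynamics are known to be the model system, the cost is known to be a law cost, and each query also returns the germ of $g$ at $\mu$ in the $\mathcal W_1$ topology.

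The germ determines every derivative of $g$ that exists at $\mu$.

**Proof.**

**Step 1. The query set.** Let $\mathscr N\subset\mathcal R$ be the net of Theorem 3.1(i). Let $\pi$ be the uniform grid with step $h=1/\lceil\varepsilon^{-4}\rceil$, and put $R=\varepsilon^{-2/(q-2)}$. Let $\Gamma$ be the set of paths that are piecewise linear on $\pi$, with nodal values in $\varepsilon\mathbb Z^d$ of norm at most $R$.

We query all points of $\pi\times\Gamma\times\mathscr N$. Since $\log|\Gamma|\le C\varepsilon^{-4}\log(1/\varepsilon)$, there are at most $\exp\exp(C\varepsilon^{-\kappa})$ of them.

**Step 2. Data with the same answers have close objectives.** Suppose that $(b,\sigma,f,g)$ and $(b',\sigma',f',g')$ belong to the class and give the same answers. Fix a control $\alpha$, and let $X,X'$ be the two states.

For $t\in[0,1]$, let $\underline t$ be the last grid point not exceeding $t$. If $\|X\|_\infty\le R$, define $y^t\in\Gamma$ by rounding the coordinates of the nodal values of $X_{\cdot\wedge\underline t}$ towards zero. Otherwise set $y^t=0$. The path $y^t$ is constant after $\underline t$ and satisfies $\|y^t\|_\infty\le\|X\|_\infty$. By (2.2),

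$$
\mathbb E\|X_{\cdot\wedge t}-y^t\|_2^2\le C(h+\varepsilon^2+R^{2-q})\le C\varepsilon^2 .
$$

Choose $\nu^t\in\mathscr N$ within $\varepsilon$ of $\mu_t$, and note that $\mathsf m(\nu^t)\le C$. The two sets of data agree at $(\underline t,y^t,\nu^t)$. Assumption 2.1 and the Cauchy–Schwarz inequality therefore give

$$
\mathbb E\big[|b-b'|^2+|\sigma-\sigma'|^2\big]\le C\varepsilon^2,\qquad \mathbb E|f-f'|\le C\varepsilon,\qquad\mathbb E|g-g'|\le C\varepsilon,\tag{4.1}
$$

where the functions are evaluated along $(t,X,\mu_t,\alpha_t)$, with $t=1$ for $g$ and $g'$.

Put $\delta(t)=\sup_{s\le t}\mathbb E|X_s-X'_s|^2$. Then

$$
\mathcal W_2(\mu_t,\mu'_t)^2\le\mathbb E\|X_{\cdot\wedge t}-X'_{\cdot\wedge t}\|_2^2\le\delta(t).
$$

By (4.1) and Itô's isometry, $\delta(t)\le C\varepsilon^2+C\int_0^t\delta(s)\,ds$. Gronwall's inequality gives $\delta(1)\le C\varepsilon^2$. Using (4.1), (2.2) and Assumption 2.1(ii), we conclude that $|J(\alpha)-J'(\alpha)|\le C\varepsilon$, uniformly in $\alpha$.

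The algorithm selects any data in the class consistent with the answers. It returns their value and an $\varepsilon$-optimal control for them. Both outputs have error at most $C\varepsilon$, and rescaling $\varepsilon$ proves (i).

**Step 3. Lower bound.** Apply Theorem 3.1(ii) with separation $10\varepsilon$. The closed $\mathcal W_1$-balls $O_\psi$ of radius $4\varepsilon$ around the laws $\nu_\psi$ are disjoint. Consider the law costs

$$
g_0=0,\qquad g_\psi(\mu)=-\big(4\varepsilon-\mathcal W_1(\mu,\nu_\psi)\big)^+ .
$$

Their values are $0$ and $-4\varepsilon$, respectively. Every $\varepsilon$-optimal control for $g_\psi$ has its path law in $O_\psi$.

Run the algorithm on $g_0$. Let $F_\psi$ be the event that $O_\psi$ contains a queried measure or, for the control problem, the path law of the returned control. Since $\sum_\psi\mathbb P(F_\psi)\le n+1$, some $\psi$ satisfies $\mathbb P(F_\psi)\le(n+1)/|\Psi|$.

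The costs $g_0$ and $g_\psi$ have the same germ at every point outside $O_\psi$. Outside $F_\psi$, the two runs with the same seed therefore coincide. In the value problem, their common output cannot be correct for both costs. In the control problem, it is incorrect for $g_\psi$. In either case, the probability of success on $g_\psi$ is at most $1/3+(n+1)/|\Psi|$. Hence $n\ge|\Psi|/3-1$. ∎

**Corollary 4.1.** For either class and all small $\varepsilon>0$, the following hold.

(i) Suppose that a family of at most $2^P$ controls for the model system contains an $\varepsilon$-optimal control for every law cost. Then $P\ge\exp(c\varepsilon^{-\kappa})$.

(ii) For any fixed dynamics in the class, there is a family of at most $2^P$ controls, with $P\le\exp(C\varepsilon^{-\kappa})$, that contains an $\varepsilon$-optimal control for $f=0$ and every $g$ satisfying Assumption 2.1.

**Proof.** In (i), each of the disjoint balls $O_\psi$ must contain the path law of a member of the family.

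For (ii), the path laws of the given dynamics form a subset of $\mathcal R$. By Theorem 3.1(i), this subset contains a $2\varepsilon$-net with at most $\exp\exp(C\varepsilon^{-\kappa})$ elements. Choose one control for each element. When $f=0$, Assumption 2.1(ii), (2.2) and the Cauchy–Schwarz inequality show that $J$ is a $C$-Lipschitz function of the path law for $\mathcal W_2$. It remains to rescale $\varepsilon$. ∎

**Remark 4.1.** For a law cost, each batch of [BCLR26, Algorithm 1] evaluates and differentiates $g$ at one empirical measure. This is one query in the sense of Theorem 4.1(ii). Hence a guarantee of accuracy $\varepsilon$ over the general class would require at least $\exp\exp(c\varepsilon^{-4/3})$ batches in total, whatever the time step, the number of particles, the network and the learning rate. By Corollary 4.1, the weights of a fixed architecture would also have to occupy at least $\exp(c\varepsilon^{-4/3})$ bits.

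## 5 Estimation from Particles

A particle scheme evaluates a policy by inserting an empirical measure into the cost. For Wiener measure, no measure with $M$ atoms is closer than $c(\log M)^{-1/2}$ in $\mathcal W_2$ [LP02]. Empirical measures of Itô processes attain this order [HY26]. The next theorem gives the best order available from any use of $M$ independent paths.

**Theorem 5.1.** For either class and all large $M$, the following hold.

(i) There is an estimator $\hat\mu$, based on $M$ independent paths with unknown law $\mu\in\mathcal R$, such that

$$
\sup_{\mu\in\mathcal R}\mathbb E\,\mathcal W_2(\hat\mu,\mu)\le C(\log M)^{-1/\kappa}.
$$

(ii) There is a law cost $g$, depending on $M$, with the following property. Every estimator $\hat g$ based on $M$ independent paths of the model system under an unknown control $\alpha$ satisfies

$$
\sup_\alpha\mathbb E\,|\hat g-J(\alpha)|\ge c(\log M)^{-1/\kappa}.
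$$

Taking $\hat g=g(\hat\mu)$ shows that (i) is optimal when $A=[-1,1]$, even with $\mathcal W_1$ in place of $\mathcal W_2$. The proof adapts minimum distance estimation [Yat85] and the method of two fuzzy hypotheses [Tsy09].

**Proof.**

**Step 1. Test functions.** Let $\varepsilon=C_1(\log M)^{-1/\kappa}$. Choose $C_1$ so large that the $\varepsilon$-net $(\nu_i)_{i\in[n]}$ of Theorem 3.1(i) has $\log n\le\sqrt M$. Put $R=\varepsilon^{-2/(q-2)}$ and $\varrho(x,y)=\|x-y\|_2\wedge R$. Let $\mathcal W_\varrho$ be the Wasserstein distance of order $2$ for the metric $\varrho$. By (2.2),

$$
\mathcal W_\varrho^2\le\mathcal W_2^2\le\mathcal W_\varrho^2+C\varepsilon^2\quad\text{on }\mathcal R\times\mathcal R.\tag{5.1}
$$

For each pair $(i,j)$, Kantorovich duality [Vil09, Theorem 5.10] gives bounded continuous functions $u,v$ on $\mathscr L^2$ with

$$
u(x)+v(y)\le\varrho(x,y)^2,\qquad\int u\,d\nu_j+\int v\,d\nu_i\ge\mathcal W_\varrho(\nu_i,\nu_j)^2-\varepsilon^2 .
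$$

Define

$$
\phi_{ij}(z)=\inf_y\big[\varrho(z,y)^2-\tfrac12v(y)\big]+\tfrac12\int v\,d\nu_i .
$$

This function is continuous and has oscillation at most $R^2$. Since $\varrho(x,y)^2\le2\varrho(x,z)^2+2\varrho(z,y)^2$, the infimum is at least $\frac12u(x)-\varrho(x,z)^2$ for every $x$. Integrating against couplings gives, for every law $\mu$,

$$
\tfrac12\mathcal W_\varrho(\nu_i,\nu_j)^2-\tfrac12\varepsilon^2-\mathcal W_\varrho(\mu,\nu_j)^2\le\int\phi_{ij}\,d\mu\le\mathcal W_\varrho(\mu,\nu_i)^2 .\tag{5.2}
$$

**Step 2. The estimator.** Let $\mu^M$ be the empirical measure. Choose $\hat\imath$ minimising $\max_j\int\phi_{ij}\,d\mu^M$ over $i$, and put $\hat\mu=\nu_{\hat\imath}$. Let $\eta=\max_{i,j}|\int\phi_{ij}\,d(\mu^M-\mu)|$. Hoeffding's lemma gives

$$
\mathbb E\eta\le R^2\sqrt{\log(2n^2)/(2M)}\le\varepsilon^2
$$

for large $M$. Choose $k$ with $\mathcal W_2(\mu,\nu_k)\le\varepsilon$. By (5.2) and the choice of $\hat\imath$,

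$$
\tfrac12\mathcal W_\varrho(\nu_{\hat\imath},\nu_k)^2-\tfrac32\varepsilon^2\le\int\phi_{\hat\imath k}\,d\mu\le\max_j\int\phi_{kj}\,d\mu+2\eta\le\varepsilon^2+2\eta .
$$

Taking expectations and using (5.1) proves (i).

**Step 3. Lower bound.** Now let $\varepsilon=c_1(\log M)^{-1/\kappa}$, and apply Theorem 3.1(ii) with separation $2\varepsilon$. For small $c_1$, we have $\log|\Psi|\ge M^2$. Let $\rho_\psi$ be the density of $\nu_\psi^{\otimes M}$ with respect to $\bar\nu^{\otimes M}$. For independent uniform signs $s_\psi$ and large $M$,

$$
\mathbb E\int\Big(\frac1{|\Psi|}\sum_\psi s_\psi\rho_\psi\Big)^2d\bar\nu^{\otimes M}\le\frac{e^{CM/\varepsilon}}{|\Psi|}\le\frac14 .
$$

Fix signs for which the integral is at most $1/4$, and put

$$
g(\mu)=\sum_\psi s_\psi\big(\varepsilon-\mathcal W_1(\mu,\nu_\psi)\big)^+ .
$$

The separation implies that $g$ is a law cost and that $J(\alpha^\psi)=s_\psi\varepsilon$. Clipping $\hat g$ to $[-\varepsilon,\varepsilon]$ does not increase its error under these controls. For a clipped estimator,

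$$
\frac1{|\Psi|}\sum_\psi\mathbb E_\psi|\hat g-s_\psi\varepsilon|=\varepsilon-\int\hat g\;\frac1{|\Psi|}\sum_\psi s_\psi\rho_\psi\,d\bar\nu^{\otimes M}\ge\frac\varepsilon2 .
$$

Randomised estimators are covered by conditioning on their seed. ∎

## 6 Detailed Proofs

### 6.1 Proof of Lemma 3.1

In this proof, $\|\cdot\|$ is the norm of $L^2(\gamma_*)$, and measures are identified with their densities. We extend $\mathcal W_2^2$ homogeneously to pairs of nonnegative measures of equal mass.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup with generator $\sum_k(\partial_k^2-k^2z_k\partial_k)$. It is symmetric in $L^2(\gamma_*)$. Products of Hermite polynomials, indexed by $\mathbf n\in\mathbb N_0^D$, form an orthonormal eigenbasis. The eigenvalues of $P_t$ are $e^{-tE(\mathbf n)}$, where $E(\mathbf n)=\sum_kk^2n_k$.

We use the following standard inequality for probability densities $\rho\in L^2(\gamma_*)$:

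$$
\mathcal W_2(\rho,P_t\rho)^2\le t\int\rho\log\rho\,d\gamma_* .\tag{6.1}
$$

It holds because the squared metric speed of $s\mapsto P_s\rho$ is at most the relative Fisher information, whose time integral is the decrease of entropy; see [OV00] or [AGS08, Chapter 11].

If $v\ge0$ has mass $a>0$, Jensen's inequality gives $\int v\log(v/a)\,d\gamma_*\le2a\log(\|v\|/a)\le\|v\|$. Thus (6.1) implies

$$
\mathcal W_2(\rho,P_t\rho)^2\le tH\quad(\rho\in\mathcal B_H),\qquad \mathcal W_2(v,P_tv)^2\le t\|v\|\quad(v\ge0).\tag{6.2}
$$

**Step 1. Repeated diffusion and cancellation.** For $v\in L^2(\gamma_*)$ with mean zero, put $\mathsf D(v)=\mathcal W_2(v^+,v^-)$. If $v_1,v_2\ge0$ have equal mass, leaving their common mass in place shows that $\mathcal W_2(v_1,v_2)\le\mathsf D(v_1-v_2)$. Apply this to $P_t(v^+)$ and $P_t(v^-)$. The triangle inequality and (6.2) give

$$
\mathsf D(v)\le2\sqrt{t\|v\|}+\mathsf D(P_tv).
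$$

Moreover, $\mathsf D(v)^2\le2\int|z|^2|v|\,d\gamma_*\le C\|v\|$ and $\|P_sv\|\le e^{-s}\|v\|$. Hence $\mathsf D(P_sv)\to0$ as $s\to\infty$.

Let $\rho,\rho'\in\mathcal B_H$ and $u=\rho-\rho'$. Using the first bound in (6.2), and then iterating from $v=P_tu$, we obtain

$$
\mathcal W_2(\rho,\rho')\le2\sqrt{tH}+2\sqrt t\sum_{j\ge1}\|P_{jt}u\|^{1/2}.\tag{6.3}
$$

**Step 2. Low frequencies determine the law.** Let $t=H/m^3$. Let $\mathsf Q$ be the orthogonal projection onto the eigenfunctions with $E(\mathbf n)\le m^3$. Suppose that $\|\mathsf Qu\|\le t^2$. Since $u$ has mean zero and $\|u\|\le2e^{H/2}$,

$$
\|P_{jt}u\|\le t^2e^{-jt}+2e^{H/2-jH}.
$$

As $H\ge1$, the sum in (6.3) is at most

$$
t\sum_{j\ge1}e^{-jt/2}+\sqrt2\sum_{j\ge1}e^{H/4-jH/2}\le2+3 .
$$

Consequently $\mathcal W_2(\rho,\rho')\le12\sqrt{tH}=12Hm^{-3/2}$.

**Step 3. Counting.** The classical generating function bound for partitions into squares gives

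$$
\operatorname{rank}\mathsf Q\le\sum_{\mathbf n}e^{m-E(\mathbf n)/m^2}\le e^m\prod_{k\ge1}\frac1{1-e^{-k^2/m^2}}\le\exp\Big(m-m\int_0^\infty\log(1-e^{-x^2})\,dx\Big)\le e^{Cm}.
$$

Take a maximal subset of $\mathcal B_H$ whose images under $\mathsf Q$ are more than $t^2$ apart. By Step 2, it is a $12Hm^{-3/2}$-net. The images lie in a Euclidean ball of radius $e^{H/2}$. Comparing volumes, the subset has at most

$$
\big(1+2e^{H/2}t^{-2}\big)^{\operatorname{rank}\mathsf Q}\le\exp(e^{Cm})
$$

elements, because $H\le m$ and $t^{-2}\le m^6$. ∎

### 6.2 Proof of Lemma 3.2

(i) The integration operator on $\mathscr L^2$ has singular values $1/(\pi(j-\frac12))$, $j\ge1$, each with multiplicity $d$. Its $k$th singular value is therefore at most $d/k$. It follows that the operator $u\mapsto\Pi\int_0^\cdot s(t)u(t)\,dt$ has a singular value decomposition

$$
u\longmapsto\sum_{k=1}^Da_k\langle u,u_k\rangle v_k,\qquad 0\le a_k\le\lambda/k,
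$$

where $(u_k)$ is orthonormal in $L^2([0,1];\mathbb R^{d^W})$ and $(v_k)$ is an orthonormal basis of $\mathscr S$.

Put $\zeta_k=k^{-1}\int_0^1u_k\cdot dB$ and $Uz=\sum_kka_kz_kv_k$. Then $|U|\le\lambda$. Testing against each $v_k$ shows that $\Pi\int_0^\cdot s\,dB=U\zeta$. Under $\mathbb Q$, the vector $\zeta$ has law $\gamma_*$. Under $\mathbb P'$, its density with respect to $\gamma_*$ is $\mathbb E_{\mathbb Q}[d\mathbb P'/d\mathbb Q\mid\zeta]$. By Jensen's inequality, this law belongs to $\mathcal B_H$.

(ii) Take the nets of Lemma 3.1 for all integers $H\in[m]$. Take also $e^{-2m}$-nets of the balls $\{\|y\|_2\le e^m\}$ and $\{|U|\le e^m\}$, which give at most $(3e^{3m})^{D+D^2}$ pairs $(y,U)$. Let $\mathscr M$ be the set of pieces built from these nets. Then $|\mathscr M|\le\exp(e^{Cm})$.

Every $\nu\in\mathcal B_m$ satisfies $\int|z|^2d\nu\le Ce^{m/2}$, by the Cauchy–Schwarz inequality. Given a $(\lambda,H)$-piece, first replace its measure by a net point of $\mathcal B_{\lceil H\rceil}$, and then replace $(y,U)$ by net points. This produces an element of $\mathscr M$ within distance $24\lambda Hm^{-3/2}+Ce^{-m}$.

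Make this replacement in every component of $\mu$. By joint convexity of $\mathcal W_2^2$, the squared error is at most $Cm^{-3}(1+\sum_ip_i\lambda_i^2H_i^2)$.

Next let $n=\lceil e^{5m}\rceil$. Round the weights down to multiples of $1/n$, and give the remaining mass to one component. The mass moved is at most $2e^{-4m}$, and every piece has second moment at most $Ce^{3m}$. This changes the mixture by a squared distance of at most $Ce^{-m}$.

We may therefore take for $\mathscr N_m$ the set of uniform mixtures of $n$-tuples from $\mathscr M$. It has at most $|\mathscr M|^n\le\exp(e^{Cm})$ elements. ∎

### 6.3 Proof of Lemma 3.3

**Step 1. A random partition.** Let $(\mathcal E_\omega)$, $\omega\in\{-1,1\}^m$, be independent standard exponential variables, and put $T_\omega(z)=\mathcal E_\omega e^{-\omega\cdot z}$. Let $C_\omega$ be the set of $z$ at which $\omega$ minimises $T_\omega(z)$, with ties broken in a fixed order. For fixed $z$, the $T_\omega(z)$ are independent exponential variables with rates $e^{\omega\cdot z}$. Hence

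$$
\mathbb P(z\in C_\omega)=p_\omega(z):=\prod_{k=1}^m\frac1{1+e^{-2\omega_kz_k}} .
$$

Put $\lambda=e^{2r\sqrt m}=K^{1/4}$ and

$$
n(z)=\#\big\{\omega:\ T_\omega(z)\le\lambda\min_{\omega'}T_{\omega'}(z)\big\}\ge1 .
$$

Each $\log T_\omega$ is $\sqrt m$-Lipschitz, so $B(z,r)$ meets at most $n(z)$ cells. Furthermore,

$$
\mathbb E\,n(z)=\sum_\omega\frac{\lambda p_\omega(z)}{\lambda p_\omega(z)+1-p_\omega(z)}\le\lambda .
$$

We also have $\mathbb P(z,z'\in C_\omega)\le\sqrt{p_\omega(z)p_\omega(z')}$. Integrating in $z$ and $z'$ gives

$$
\mathbb E\sum_\omega\gamma_m(C_\omega)^2\le\sum_\omega\Big(\int\sqrt{p_\omega}\,d\gamma_m\Big)^2=\theta^m,\qquad\theta:=2\Big(\int(1+e^{-2x})^{-1/2}\,\gamma_1(dx)\Big)^2 .
$$

Since $\int(1+e^{-2x})^{-1}\gamma_1(dx)=1/2$, the strict Jensen inequality gives $\theta<1$.

The nonnegative variables $(\lambda-1)^{-1}\int(n-1)\,d\gamma_m$ and $\theta^{-m}\sum_\omega\gamma_m(C_\omega)^2$ each have mean at most $1$. Fix a realisation in which their sum is at most $2$. Then

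$$
\int n\,d\gamma_m\le2K^{1/4}-1\le\tfrac34K,\qquad\sum_\omega\gamma_m(C_\omega)^2\le2\theta^m,\tag{6.4}
$$

where we used $K\ge2$.

**Step 2. Random labels.** Let $\psi$ give the cells independent uniform labels in $[K]$, and let $\psi'$ be an independent copy. Condition on $\psi'$, and consider

$$
F=\gamma_m\big\{z:\ \psi(z)\in\psi'(B(z,r))\big\}.
$$

This is a sum of independent contributions from the cells, and the contribution of $C_\omega$ lies in $[0,\gamma_m(C_\omega)]$. The set $\psi'(B(z,r))$ has at most $n(z)$ elements, so the conditional mean of $F$ is at most $3/4$. Hoeffding's inequality and (6.4) give

$$
\mathbb P(F>7/8)\le\exp(-\theta^{-m}/64).
$$

Draw $\lfloor\exp(\theta^{-m}/128)\rfloor$ independent labellings. They form fewer than $\exp(\theta^{-m}/64)$ ordered pairs. With positive probability, every pair satisfies (3.7), and the labellings are then necessarily distinct. ∎
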